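# Two Derivatives Suffice: A Primal Proof of Dynamic Sasvi for Norm-Regularized Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe screening discards variables of a sparse problem before the solver has converged. Yamada and Yamada (2021) proved that the dual solution of a Lasso-like problem lies in a dome, called the Dynamic Sasvi region, and obtained a screening rule from it. We prove their theorem in full generality by differentiating one quadratic polynomial in two real variables. One partial derivative gives the sphere of the dome, and the other gives its half space. The same two derivatives identify the dual solution and justify the removal of features. No duality theorem, projection theorem, or subdifferential calculus is used.

## 1. Introduction

Sparse regression methods such as Lasso (Tibshirani, 1996) can spend much of their running time on coefficients that end up being zero. Safe screening (El Ghaoui et al., 2010) certifies some of these zeros in advance by enclosing the dual solution in a simple region. Sasvi (Liu et al., 2014) builds such a region from the exact solution at another regularization level, whereas Gap Safe (Fercoq et al., 2015) needs only the current iterates.

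Dynamic Sasvi (Yamada and Yamada, 2021) also works from the current iterates, and its region lies inside the Gap Safe regions. The original proof passes through Fenchel–Rockafellar duality, inversion of subdifferentials, and a general framework of bounds on the dual objective. The simplest proof that we know is that of Tran et al. (2022), who treat Lasso and call the region the Hölder dome. They obtain the half space from Hölder's inequality and quote the sphere from Liu et al. (2014), where it comes from the variational inequality of the dual problem. To remove features, they also quote the primal–dual optimality conditions. The later RYU framework (Tran et al., 2025) unifies safe spheres and likewise builds on strong duality.

In this paper, we show that a single use of primal optimality does all of this work. We allow two changes to a primal solution: rescaling it, and adding a multiple of another vector. These perturbations are classical. Meyer (2001) used them for total variation denoising, and Bhaskar et al. (2013, Lemmas 1 and 2) state the resulting conditions for atomic norm denoising, together with the fact that the residual solves the dual problem. Our observation is that these two conditions already give the two constraints of the dome.

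**Contribution:**

- We give a self-contained proof of the Dynamic Sasvi theorem and its screening rule from one first-order argument.
- The sphere constraint comes from an identity. This identity determines exactly which dual points, feasible or not, give a safe dome, and it also gives the relation to Sasvi.

## 2. Preliminary

This section fixes the setting and writes out the objects that appear in the theorem.

### 2.1 Notation

Let $X\in\mathbb R^{n\times d}$ have columns $x_1,\dots,x_d$, and let $y\in\mathbb R^n$. We write $\|\cdot\|$ for the Euclidean norm. For an extended-real function $h$, $\operatorname{dom}(h)$ is the set where $h$ is finite, and $h^\star(v)=\sup_z\,(v^\top z-h(z))$.

### 2.2 Problem Formulation

A *Lasso-like problem* has the form

$$
\underset{\beta\in\mathbb R^d}{\text{minimize}}\quad P(\beta):=\tfrac12\|y-X\beta\|^2+g(\beta), \tag{1}
$$

where $g:\mathbb R^d\to(-\infty,\infty]$ is convex, $g(0)=0$, and $g(k\beta)=kg(\beta)$ for $k>0$. As in Yamada and Yamada (2021), a minimizer is assumed to exist but need not be unique. We do not need their lower semicontinuity and relative interior assumptions. Since $P(0)<\infty$, every minimizer lies in $\operatorname{dom}(g)$.

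Convexity and homogeneity give

$$
g(au+bv)\le a\,g(u)+b\,g(v)\qquad(a,b\ge0,\ \ u,v\in\operatorname{dom}(g)). \tag{2}
$$

### 2.3 Dual Problem

With $f(z)=\frac12\|y-z\|^2$, the dual problem is to maximize $D(\theta):=-f^\star(-\theta)-g^\star(X^\top\theta)$. Put

$$
q(\theta):=-f^\star(-\theta)=y^\top\theta-\tfrac12\|\theta\|^2,\qquad s(\beta,\theta):=g(\beta)-\theta^\top X\beta .
$$

The slack $s$ is positively homogeneous in $\beta$, so $g^\star(X^\top\theta)=\sup_\beta(-s(\beta,\theta))$ is either $0$ or $\infty$. Hence

$$
\operatorname{dom}(D)=\{\theta\mid s(\beta,\theta)\ge0\ \text{for all }\beta\},\qquad D=q\ \text{ on }\operatorname{dom}(D), \tag{3}
$$

and $D=-\infty$ elsewhere. We assume no relation between the solutions of the two problems.

### 2.4 Dynamic Sasvi Region

For $\theta,\tilde\theta\in\mathbb R^n$, let

$$
\begin{aligned}
p(\theta;\tilde\theta)&:=(\theta-y)^\top(\theta-\tilde\theta)\\
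&=\big\|\theta-\tfrac12(\tilde\theta+y)\big\|^2-\tfrac14\|\tilde\theta-y\|^2\\
&=\tfrac12\|\theta-\tilde\theta\|^2+q(\tilde\theta)-q(\theta).
\end{aligned}\tag{4}
$$

Each line expands to $\|\theta\|^2-\theta^\top(\tilde\theta+y)+y^\top\tilde\theta$. The Dynamic Sasvi region is

$$
\mathcal R^{\rm DS}(\tilde\beta,\tilde\theta):=\{\theta\mid p(\theta;\tilde\theta)\le0\le s(\tilde\beta,\theta)\}.
$$

Yamada and Yamada describe this region in two ways, and Eq. (4) gives both. By its second line, the region is the intersection of the solid sphere with diameter $[\tilde\theta,y]$ and the half space $\theta^\top X\tilde\beta\le g(\tilde\beta)$. By its third line, for $\tilde\theta\in\operatorname{dom}(D)$ the region equals

$$
\{\theta\mid \tfrac12\|\theta-\tilde\theta\|^2+D(\tilde\theta)\le u^{\rm DS}(\theta;\tilde\beta)\},
$$

where $u^{\rm DS}(\theta;\tilde\beta)$ is $q(\theta)$ if $s(\tilde\beta,\theta)\ge0$ and $-\infty$ otherwise.

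## 3. Safe Region for Lasso-like Problem

We now prove the main theorem of Yamada and Yamada (Theorem 11 of the February 2021 preprint, Theorem 8 of the proceedings version). Existence and uniqueness of the dual solution are part of our conclusion.

### 3.1 Dome Region from Two Derivatives

**Theorem 1 (Dynamic Sasvi).** *Let $\hat\beta$ be any minimizer of problem (1). Then $D$ has exactly one maximizer, namely $\hat\theta=y-X\hat\beta$, and*

$$
\hat\theta\in\mathcal R^{\rm DS}(\tilde\beta,\tilde\theta)\qquad\text{for all }\tilde\beta\in\mathbb R^d\text{ and }\tilde\theta\in\operatorname{dom}(D).
$$

**(Proof)** Define $\hat\theta:=y-X\hat\beta$. For $\tilde\beta\in\operatorname{dom}(g)$, consider the polynomial

$$
Q(a,b):=\tfrac12\|y-aX\hat\beta-bX\tilde\beta\|^2+a\,g(\hat\beta)+b\,g(\tilde\beta).
$$

For $a,b\ge0$, Eq. (2) gives $Q(a,b)\ge P(a\hat\beta+b\tilde\beta)\ge P(\hat\beta)=Q(1,0)$. At the point $(1,0)$, the variable $a$ can move in both directions and $b$ can increase. Therefore

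$$
s(\hat\beta,\hat\theta)=\frac{\partial Q}{\partial a}(1,0)=0,\qquad s(\tilde\beta,\hat\theta)=\frac{\partial Q}{\partial b}(1,0)\ge0. \tag{5}
$$

The inequality in Eq. (5) is the half space constraint. It holds trivially when $g(\tilde\beta)=\infty$, so it holds for every $\tilde\beta$, and $\hat\theta\in\operatorname{dom}(D)$.

The equality in Eq. (5) gives, for every $\tilde\theta\in\mathbb R^n$,

$$
p(\hat\theta;\tilde\theta)=(\tilde\theta-\hat\theta)^\top X\hat\beta=-s(\hat\beta,\tilde\theta). \tag{6}
$$

For $\tilde\theta\in\operatorname{dom}(D)$, this is at most $0$ by Eq. (3), which is the sphere constraint.

By the last line of Eq. (4), the sphere constraint reads $D(\tilde\theta)+\frac12\|\hat\theta-\tilde\theta\|^2\le D(\hat\theta)$. Since $\tilde\theta\in\operatorname{dom}(D)$ is arbitrary, $\hat\theta$ is the unique maximizer of $D$. $\square$

### 3.2 Screening Rule

Passing from the region to the zeros of $\hat\beta$ requires no further optimality argument.

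**Corollary 2.** *Let $\tilde\beta\in\mathbb R^d$ and $\tilde\theta\in\mathbb R^n$ be arbitrary, and put $\mathcal R=\mathcal R^{\rm DS}(\tilde\beta,\tilde\theta)$. Then*

$$
\hat\theta\in\mathcal R\iff\tilde\theta^\top X\hat\beta\le g(\hat\beta).
$$

*When this holds, and in particular when $\tilde\theta\in\operatorname{dom}(D)$, we have $\hat\beta\in\bigcup_{\theta\in\mathcal R}\partial g^\star(X^\top\theta)$. If moreover $g=\|\cdot\|_1$, then*

$$
\max_{\theta\in\mathcal R}|x_j^\top\theta|<1\implies\hat\beta_j=0 .
$$

**(Proof)** The half space always contains $\hat\theta$, so the equivalence follows from Eq. (6). For every $v\in\mathbb R^d$, Eq. (5) and $g^\star(X^\top\hat\theta)=0$ give

$$
g^\star(v)\ge v^\top\hat\beta-g(\hat\beta)=g^\star(X^\top\hat\theta)+\hat\beta^\top(v-X^\top\hat\theta).
$$

This is the definition of $\hat\beta\in\partial g^\star(X^\top\hat\theta)$.

For $g=\|\cdot\|_1$, taking $\tilde\beta$ in Eq. (5) to be a signed coordinate vector shows that $|x_j^\top\hat\theta|\le1$ for all $j$. Thus $0=s(\hat\beta,\hat\theta)=\sum_j(|\hat\beta_j|-\hat\beta_j\,x_j^\top\hat\theta)$ is a sum of nonnegative terms. Each term vanishes, so $|x_j^\top\hat\theta|<1$ forces $\hat\beta_j=0$. $\square$

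For Lasso, it therefore suffices to enforce $|x_j^\top\tilde\theta|\le1$ on the features that have survived screening so far. Yamada and Yamada justify this shortcut by passing to a reduced problem.

### 3.3 Relation to Sasvi

Let $(\beta_0,\theta_0)$ be primal and dual solutions of problem (1) with $y$ replaced by $y/\lambda_0$, where $\lambda_0>0$. For that problem, Eq. (6) reads $s(\beta_0,\theta)=(y/\lambda_0-\theta_0)^\top(\theta_0-\theta)$. Consequently,

$$
\mathcal R^{\rm DS}(\beta_0,\theta_0)=\{\theta\mid (y-\theta)^\top(\theta_0-\theta)\le0,\ \ (y/\lambda_0-\theta_0)^\top(\theta-\theta_0)\le0\}.
$$

This is the Sasvi region of Liu et al. (2014), so we recover Theorem 13 of the preprint.

### 3.4 Comparison to Gap Safe Regions

For $\tilde\beta\in\mathbb R^d$ and $\tilde\theta\in\operatorname{dom}(D)$, let $G=P(\tilde\beta)-D(\tilde\theta)$, which may be $+\infty$. The Gap Safe Moon, Dome, and Sphere are

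$$
\begin{aligned}
\mathcal R^{\rm GM}&=\{\theta\mid p(\theta;\tilde\theta)\le0,\ \ q(\theta)\le P(\tilde\beta)\},\\
\mathcal R^{\rm GD}&=\{\theta\mid p(\theta;\tilde\theta)\le0,\ \ (y-\tilde\theta)^\top(\theta-\tilde\theta)\le2G\},\\
\mathcal R^{\rm GS}&=\{\theta\mid \|\theta-\tilde\theta\|^2\le2G\}.
\end{aligned}
$$

**Theorem 3.** $\ \mathcal R^{\rm DS}(\tilde\beta,\tilde\theta)\subseteq\mathcal R^{\rm GM}\subseteq\mathcal R^{\rm GD}\subseteq\mathcal R^{\rm GS}$.

These inclusions are known (Fercoq et al., 2015; Yamada and Yamada, 2021; Tran et al., 2022). They show that Dynamic Sasvi removes every feature that these Gap Safe rules remove. The Appendix verifies them by expanding squares, so this guarantee also needs no duality theory.

## 4. Comparison to Earlier Proofs

Table 1 lists what each argument uses on the way from problem (1) to the screening rule.

**Table 1.** Ingredients of the three proofs.

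| Step | Yamada and Yamada (2021) | Tran et al. (2022), for Lasso | This paper |
|---|---|---|---|
| Sphere | Subgradient inequalities for $f^\star$ and $g^\star$ at a primal–dual optimum | Variational inequality of the dual problem, quoted | $\partial Q/\partial a=0$ |
| Half space | Fenchel–Young inequality along a ray | Hölder's inequality | $\partial Q/\partial b\ge0$ |
| Link between $\hat\theta$ and $\hat\beta$ | Fenchel–Rockafellar duality and subdifferential inversion, quoted | Primal–dual optimality conditions, quoted | The same two derivatives |

The variational inequality quoted in the middle column is the sphere constraint itself, that is, the nontrivial half of the theorem. It has a short standard proof, by differentiating $q$ along the segment from $\hat\theta$ to $\tilde\theta$, and that proof extends to all Lasso-like problems. If one asks only where the maximizer of $D$ lies, with no connection to problem (1), that route also takes one first-order argument, and we do not claim to be shorter than it.

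The simplification lies in proving that the region is safe for problem (1). Both earlier proofs need one argument to link the primal and dual solutions and a second to locate the dual solution. Eq. (5) supplies the link by elementary calculus, and the substitution in Eq. (6) makes the second argument unnecessary. In particular, we never use that $\operatorname{dom}(D)$ is convex or closed.

## 5. Conclusion

The two constraints of the Dynamic Sasvi region follow from the first-order conditions of a quadratic on a quadrant. This proves the theorem of Yamada and Yamada for every Lasso-like problem, including those with extended-valued penalties or several solutions. The same computation gives the screening rule, the exact condition for a dual point to yield a safe dome, and the relation to Sasvi.

## Appendix A. Proof of Theorem 3

**(Proof)** If $g(\tilde\beta)=\infty$, the first three regions all equal $\{\theta\mid p(\theta;\tilde\theta)\le0\}$ and the fourth is $\mathbb R^n$. Assume now that $g(\tilde\beta)<\infty$. Expanding the square shows that

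$$
P(\tilde\beta)-q(\theta)=\tfrac12\|y-X\tilde\beta-\theta\|^2+s(\tilde\beta,\theta).
$$

Thus $s(\tilde\beta,\theta)\ge0$ implies $q(\theta)\le P(\tilde\beta)$, which gives the first inclusion.

Next put $h=\theta-\tilde\theta$ and $m=(y-\tilde\theta)^\top h$. Then $p(\theta;\tilde\theta)=\|h\|^2-m$ and $q(\theta)-q(\tilde\theta)=m-\frac12\|h\|^2$. Hence $p(\theta;\tilde\theta)\le0$ implies

$$
\|h\|^2\le m\le2\big(q(\theta)-q(\tilde\theta)\big).
$$

On $\mathcal R^{\rm GM}$, the right-hand term is at most $2G$, so $m\le2G$. On $\mathcal R^{\rm GD}$, we have $m\le2G$, so $\|h\|^2\le2G$. These are the second and third inclusions. $\square$
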